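# A Logarithmic Barrier for Certifying Median-Smoothed Multi-Sensor Fusion at Fixed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

COMMIT (Huang et al., 2024) certifies a camera–LiDAR detector by taking coordinate-wise medians of its boxes under Gaussian noise and covering the transformation range with a grid. We ask how much can be gained from a finer grid and a better base detector, when the noise levels are fixed and the certificate must hold on every scene of a family. We determine the optimal rates for two explicit families.

In the first, a vehicle shifts along the road, each sensor sees one of its parts, and the nearer part determines the box. For any Lipschitz camera and any base detector, a grid of $K$ cells certifies IoU at most $1-\Omega(1/\log K)$. If the camera has a linear depth read-out, we construct a detector attaining this rate, whereas smoothing *before* fusion gives $1-O(1/K)$. In the second family, a LiDAR cloud of unknown size rotates and the camera is uninformative. The best certified yaw error is then $K^{-\Theta(1/\log\log K)}$.

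With $K$ replaced by the number of noise samples, the same rates govern the true worst-case accuracy of the deployed median. No sharper certificate can therefore avoid them.

## 1 Introduction

Autonomous vehicles locate other road users by fusing camera images with LiDAR point clouds. Huang et al. [1] introduced COMMIT to certify such multi-sensor fusion systems against rotation and shifting of the vehicle ahead. COMMIT applies median smoothing [2] to the fused detector, bounds each box coordinate on each cell of a grid, and converts these intervals into a bound on intersection over union (IoU).

The reported certificates stop well short of precise localization. No tested scene is certified at IoU 0.8, and a denser grid changes little [1, Appendix D]. Huang et al. point to the fusion mechanism as something to improve. In this paper we ask **how much any base detector and any grid can achieve at given noise levels**.

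Existing tools do not answer this question, for three reasons:

1. **Arbitrary base detectors.** The detector may be designed to cancel the bias of smoothing. Indeed, every continuous function on a compact planar set can be approximated by a smoothed median.
2. **No control of moments.** A median tolerates wild outputs on almost half of the samples, so bias–variance bounds do not apply.
3. **Monotone reparametrization.** Medians commute with increasing maps, so ordinary polynomial approximation suggests the wrong rate.

We use three corresponding techniques. We treat the probability of exceeding a threshold as an entire function of the scene. We normalize it by the probability mass near the median, which replaces the variance. Finally, we construct optimal detectors by approximating an exponential of the target in relative error.

**Technical Contributions.** All results concern certificates that hold on every scene of a family.

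- For a two-sensor shifting family at fixed noise, the least certified IoU loss on $K$ cells is $\Theta(1/\log K)$. The lower bound allows any Lipschitz camera, and the construction needs a linear depth read-out. We also track the dependence on the noise and on the range of scenes (Theorem 3.3).
- For a rotating LiDAR cloud of unknown size, with fixed noise and an uninformative camera, the least certified yaw error is $K^{-\Theta(1/\log\log K)}$ (Theorem 3.5). Thus even an analytic ground truth can require superpolynomial grids.
- Both rates also hold for the deployed sample median, in terms of the number of noise samples (Corollary 3.6). Moving the median before the fusion or decoding step restores the rate $O(1/K)$ when linear read-outs exist (Proposition 4.1).

## 2 Related Work

**Certified robustness for detectors.** Gaussian smoothing [3, 4] was extended to detection by Chiang et al. [2] and to semantic transformations in works such as [5]. Work since COMMIT gives exact interval bounds on IoU for axis-parallel boxes [6], higher-order certificates for regression [7], and certificates for mixed discrete and continuous inputs [8]. These results sharpen the certificate of a given model. We optimize over the model, and we know of no earlier rate for this problem.

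**Median-unbiased estimation.** The closest lower bounds are qualitative. Hirano and Porter [9] rule out locally asymptotically quantile-unbiased estimators of nondifferentiable functionals, such as the larger of two normal means. Propositions B.1 and B.3 give a sharp quantitative counterpart for that functional. For ratios, Hirano and Porter [10] exploit a parameter at which the target is unidentified. Our rotation proof borrows this idea, but reaches the singular point by analytic continuation from scenes that stay away from it.

**Estimation of nonsmooth functionals.** We follow [11, 12] in estimating a polynomial approximant without bias, and [12] in splitting the sample to handle large ranges. Cai and Low [12] estimate the average absolute value of $n$ normal means with optimal error of order $\log\log n/\log n$ on a bounded range, and $1/\sqrt{\log n}$ on an unbounded one. Our rates are smaller than these by a factor $\log\log n$. The gain comes from the logarithmic rate of polynomial approximation under the weight $e^{-|v|}$ [13, 14]. We prove the version we need with the strip-to-disc generating function, a device also used by Bizeul and Klartag [14].

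## 3 Limits of Robustness Certification for Multi-Sensor Fusion Systems

### 3.1 Scene Families and Certification Goal

**Notation.** A base detector is any measurable, possibly randomized, map from an image $\mathbf x$ and a point cloud $\mathbf p$ to a 3D box. The two inputs receive independent Gaussian noise with standard deviations $\sigma_x,\sigma_p>0$. Let $\Phi$ be the standard normal distribution function. For a box coordinate $G$, put $h_q=\sup\{y:\Pr(G\le y)\le q\}$.

Let $M_x,M_p$ be the interpolation errors of the grid. At a grid point, or *anchor*, COMMIT certifies the interval

$$
[h_{\Phi(-\eta)},\,h_{\Phi(\eta)}],\qquad \eta=\sqrt{M_x^2/\sigma_x^2+M_p^2/\sigma_p^2}, \tag{1}
$$

for the adjacent cell [1, Theorem 3.5 and Algorithm 2]. We grant it exact percentiles and use one value of $\eta$ for the whole family. Our lower bounds cover all detectors. Our constructions read the cloud as an ordered array.

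**Shifting family.** A vehicle has known heading, lateral and vertical position, and dimensions, with length $l\ge2R$. The LiDAR sees one of its parts and the camera sees another. Their displacements toward the ego vehicle form the scene $\omega=(a,b)\in[-R,R]^2$. The near face of the true box has displacement

$$\theta(\omega)=\max(a,b).$$

Shifting adds the same number to $a$ and $b$. The cloud is $\mathbf p_0+a\mathbf v$ with $\mathbf v\ne0$, and the image $\mathbf x(b)$ is $L_x$-Lipschitz.

The camera is *readable* if $\langle\mathbf u,\mathbf x(b)\rangle-b$ is constant for some vector $\mathbf u$. An example is an anti-aliased edge crossing a row of pixels at constant speed. In that example every input coordinate is monotone in the shift, so the fine partition assumption of [1] holds at all scales.

The noise levels, in units of length, are

$$
\sigma_-=\min\{\sigma_p/\|\mathbf v\|,\ \sigma_x/L_x\},\qquad \sigma_+=\max\{\sigma_p/\|\mathbf v\|,\ \sigma_x\|\mathbf u\|\}.
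$$

A grid of spacing $\Delta$ gives $\Delta\|\mathbf v\|/\sigma_p\le\eta\le\sqrt2\,\Delta/\sigma_-$.

**Rotation family.** Write the horizontal coordinates of the LiDAR points, relative to the vehicle's known vertical axis, as a complex vector $\rho e^{i\phi}\mathbf c$ with $\mathbf c\neq0$. The yaw satisfies $|\phi|\le\pi/6$, as in [1]. The size factor ranges over $[\rho_1,\rho_2]$, where $0<\rho_1<\rho_2$. The heights and the image do not depend on the scene. We identify a scene with $\omega=\rho e^{i\phi}\|\mathbf c\|/\sigma_p\in\mathbb C=\mathbb R^2$, and the target is $\theta(\omega)=\phi$.

**Certification goal.** Every scene may be presented as the clean input, so every scene may be an anchor.

- *(IoU certification.)* For shifting, a detector has loss at most $\delta$ if, at every anchor, every box in the intervals (1) has IoU at least $1-\delta$ with the ground truth throughout the cell. Let $\mathcal L(\eta)$ be the infimum of the loss over base detectors.
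- *(Yaw certification.)* For rotation, a detector has error at most $\varepsilon$ if its yaw interval lies in $[\phi-\varepsilon,\phi+\varepsilon]$ at every anchor. Let $\mathcal Y(\eta)$ be the infimum of the error over base detectors.

For a fixed family at fixed noise, a grid of $K$ cells has $\eta=\Theta(1/K)$.

### 3.2 Constructing Base Detectors via Polynomials

Let $P_\omega$ denote probability under scene $\omega$. Call a real statistic $G$ **$(\varepsilon,\gamma)$-accurate** for $\theta$ if, at every scene,

$$
P_\omega(G\ge\theta-\varepsilon)\ge\tfrac12+\gamma,\qquad P_\omega(G\le\theta+\varepsilon)\ge\tfrac12+\gamma. \tag{2}
$$

Put $\gamma=\Phi(\eta)-\frac12$. If the interval (1) always lies in $[\theta-\varepsilon,\theta+\varepsilon]$, then $G$ is $(\varepsilon,\gamma)$-accurate, because $\Pr(G<h_q)\le q\le\Pr(G\le h_q)$. Conversely, $(\varepsilon,2\gamma)$-accuracy implies that inclusion.

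**Lemma 3.1.** *Let $Z,Z'$ be independent standard Gaussians in $\mathbb R^2$, and let $Y=\omega+Z$. Let $p$ be a real polynomial and $\delta>0$. Suppose $S\ge\delta^2$ and $\mathbb E|p(Y+iZ')|^2\le S$ at every scene. If $\xi$ is independent and uniform on $[-S/\delta,S/\delta]$, then*

$$G=\operatorname{Re}p(Y+iZ')+\xi$$

*is $(\delta,\delta^2/(4S))$-accurate for $p(\omega)$.*

*Remark 3.2.* The proof is in Appendix B.1. By Weierstrass's theorem, $\mathcal Y(\eta)\to0$ as $\eta\to0$, and so does $\mathcal L(\eta)$ for a readable camera. Fixed noise therefore imposes no floor on the error, and the question is the rate.

### 3.3 IoU Certification against Shifting

Define

$$
E(\sigma,R,\Lambda)=\frac{\bar R\,\log(e\sigma\sqrt\Lambda/\bar R)}{\Lambda\log\Lambda},\qquad \bar R=\min\{R,\sigma\sqrt\Lambda\}.
$$

**Theorem 3.3.** *There are absolute constants $c,C,\eta_0>0$ such that the following hold for $\eta\le\eta_0$ and $\Lambda=\log(1/\eta)$.*

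*(a) If $R\ge\sigma_-/\Lambda$, then $\mathcal L(\eta)\ge c\,E(\sigma_-,R,\Lambda)/l$.*

*(b) If the camera is readable and $R\ge\sigma_+/\Lambda$, then $\mathcal L(\eta)\le C\,E(\sigma_+,R,\Lambda)/l$. The IoU formula of [1, Theorem 3.6] already certifies this bound.*

*Remark 3.4.* Fix a readable family and any noise levels. As $\eta\to0$, both values of $E$ are asymptotic to $R/(2\Lambda)$, so

$$
\mathcal L(\eta)=\Theta\!\left(\frac{R}{l\log(1/\eta)}\right).
$$

Certifying IoU $1-\delta$ thus takes $\exp(\Theta(R/(l\delta)))$ cells as $\delta\to0$. If instead $\sigma_-$ and $\sigma_+$ are both of order $\sigma$, and $R\ge\sigma\sqrt\Lambda$, then

$$
\mathcal L(\eta)=\Theta\!\left(\frac{\sigma}{l\sqrt{\log(1/\eta)}\,\log\log(1/\eta)}\right).
$$

*Proof sketch.* Move the part seen by the LiDAR past the part seen by the camera. The probability of exceeding a suitable threshold is nearly flat before the crossing and rises after it. We find a crossing at which this probability, normalized by the mass near the median, grows at a controlled exponential rate. The maximum principle then limits how sharply it can bend.

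For (b), we approximate $e^{k\theta/R}$ to relative error $O(1/\log k)$ by a polynomial of degree $O(k)$. We apply Lemma 3.1 and take logarithms. Full proofs are in Appendices B.2–B.4. ∎

### 3.4 Yaw Certification against Rotation

**Theorem 3.5.** *For the rotation family there are constants $c,C,\eta_0>0$, depending on the family and on $\sigma_p$, such that for $\eta\le\eta_0$ and $\Lambda=\log(1/\eta)$,*

$$
e^{-C\Lambda/\log\Lambda}\le\mathcal Y(\eta)\le e^{-c\Lambda/\log\Lambda}.
$$

*Proof sketch.* Scenes of equal yaw lie on a ray, along which the probability of exceeding that yaw is close to $\frac12$. Analytic continuation carries this to the origin, where all rays meet. At the origin the output therefore has very little mass between two different yaws. Comparing this mass with its value on the actual scenes gives the lower bound. See Appendix B.5. ∎

### 3.5 Instantiating the Bounds for the Deployed Detector

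In deployment, one outputs the coordinate-wise median of $N$ independent noisy evaluations. Take $N$ odd. Let $\widehat{\mathcal L}(N)$ and $\widehat{\mathcal Y}(N)$ be the infima, over base detectors, of the IoU loss and yaw error that this output achieves with probability at least $\frac34$ at each scene.

**Corollary 3.6.** *For large $N$, the bounds of Theorems 3.3 and 3.5 hold for $\widehat{\mathcal L}(N)$ and $\widehat{\mathcal Y}(N)$, under the same hypotheses, with $\Lambda=\log N$.*

*Remark 3.7.* The proof is in Appendix B.6. These quantities involve neither a grid nor a certificate. Their lower bounds therefore limit every sound guarantee of confidence at least $\frac34$ for the deployed detector, including white-box guarantees.

## 4 Comparison with Alternative Designs

The barrier comes from where the median is taken.

**Proposition 4.1.** *Keep the same noise and grid. For shifting with a readable camera, smoothing the two read-outs separately and then taking their maximum certifies IoU loss at most $4\sigma_+\eta/l$. For rotation, smoothing the two coordinates of $\omega$ and then taking the angle certifies yaw error $O(\eta)$.*

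*Proof.* The read-outs of $a$ and $b$ are unbiased Gaussians with standard deviation at most $\sigma_+$. Their intervals (1) have half-width at most $\sigma_+\eta$. The maximum is therefore within $\sigma_+\eta+\Delta\le2\sigma_+\eta$ of the true face throughout the cell. A depth error $t$ costs at most $2t/l$ in IoU.

For rotation, projecting the noisy cloud onto $\mathbb C\mathbf c$ gives $Y\sim\mathcal N(\omega,I_2)$. Both intervals have half-width $\eta$, and the angle is Lipschitz near the set of scenes. ∎

**Scope.** Lowering the noise also reduces the loss: in Theorem 3.3(b), $E(\sigma_+,R,\Lambda)\le\sigma_+/(\sqrt\Lambda\log\Lambda)$. Our results say that better detectors and finer grids are very costly substitutes for doing so. The bounds are worst-case over idealized families, and their constants are not optimized. They do not predict the particular CARLA measurements in [1].

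## 5 Conclusion

We determined the best rates that COMMIT can reach at fixed noise on a readable shifting family and on a LiDAR rotation family. High precision needs exponentially many cells or samples in the first and superpolynomially many in the second, whatever the base detector. In both families, smoothing linear read-outs before fusing or decoding them restores a linear rate in the grid spacing.

---

Appendix A collects two lemmas, and Appendix B contains the proofs for Section 3. In both, $\gamma$ is sufficiently small, $\Lambda=\log(1/\gamma)$ and $\lambda=\sqrt\Lambda$. The constants $c,C>0$ may change from line to line. They are absolute except in Appendix B.5.

## A Details on Smoothed Probabilities

Dividing each input by its noise level makes the noise standard Gaussian. The probability of any output event then has the form $F(\mathbf y)=\mathbb Ef(\mathbf y+Z)$ with $0\le f\le1$. We use the known fact that $\Phi^{-1}\circ F$ is 1-Lipschitz [4, Lemma 2], in the form

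$$F(\mathbf y)\le\Phi(t)\ \Longrightarrow\ F(\mathbf y')\le\Phi(t+\|\mathbf y-\mathbf y'\|).$$

**Lemma A.1.** *Let $m\ge e^{-3\Lambda}$.*

*(i) If $F(\mathbf y)\le m$, then $F(\mathbf y')\le m\,e^{4\lambda\|\mathbf y-\mathbf y'\|}$.*

*(ii) For $\|\mathbf d\|\le1$, the function $U(s)=F(\mathbf y+s\mathbf d)-\frac12$ extends to an entire function. If $|U|\le m$ on $[-\alpha,\alpha]$ with $0<\alpha\le\lambda$, then for every $D\ge1$,*

$$|U(z)|\le m\exp\!\left(\frac{C_D\Lambda}{\log(e\lambda/\alpha)}\right)\qquad(|z|\le D\alpha),$$

*where $C_D$ depends only on $D$.*

*Proof.* (i) We may assume $m<1$. Write $m=\Phi(t)$, so that $t\ge-\sqrt6\lambda$. The function $\log\Phi$ is concave, and $(\log\Phi)'(-b)\le b+1$ for $b\ge0$. Its derivative on $[t,\infty)$ is thus at most $4\lambda$.

(ii) The extension is

$$U(z)=\mathbb E\left[\left(f(\mathbf y+Z)-\tfrac12\right)e^{z\langle\mathbf d,Z\rangle-z^2\|\mathbf d\|^2/2}\right],$$

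and it satisfies $|U(z)|\le e^{|z|^2/2}$. Put $M(r)=\max_{|\zeta|=r}|U(\frac\alpha2(\zeta+\zeta^{-1}))|$. Then $M(1)\le m$. For $r_2=3De\lambda/\alpha$ we have $M(r_2)\le e^{(3De\lambda)^2/2}\le me^{C_D\Lambda}$. Hadamard's three-circles theorem gives

$$M(3D)\le m\exp\big(C_D\Lambda\log(3D)/\log r_2\big).$$

The ellipse corresponding to $|\zeta|=3D$ encloses the disc $|z|\le D\alpha$, and $\log r_2\ge\log(e\lambda/\alpha)$. The maximum principle finishes the proof. ∎

**Lemma A.2.** *Let $G$ be $(\varepsilon,\gamma)$-accurate. Fix a scene $\omega$ and a threshold $\tau$, and put $u=P_\omega(G>\tau)-\frac12$.*

*(i) $P_\omega(|G-\theta|\le\varepsilon)\ge2\gamma$.*

*(ii) $|u|\le P_\omega(G\in J)$, where $J$ is the smallest closed interval containing $\tau$ and $\theta\pm\varepsilon$.*

*(iii) If $\tau<\theta-\varepsilon$, then $u\ge P_\omega(\tau<G<\theta-\varepsilon)$. If $\tau>\theta+\varepsilon$, then $-u\ge P_\omega(\theta+\varepsilon<G\le\tau)$.*

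*Proof.* For (i), add the two inequalities in (2). For (ii), note that each component of $\mathbb R\setminus J$ has probability at most $\frac12$. For (iii), split $\{G>\tau\}$ at $\theta-\varepsilon$, or split $\{G\le\tau\}$ at $\theta+\varepsilon$. ∎

## B Proofs

### B.1 Proof of Lemma 3.1: Polynomial Detectors

Rotation invariance gives $\mathbb E(Z_j+iZ_j')^k=0$ for $k\ge1$. Hence $\mathbb E\,p(Y+iZ')=p(\omega)$.

Put $X=\operatorname{Re}p(Y+iZ')-p(\omega)+\delta$ and $H=S/\delta$. Then $\mathbb EX=\delta$ and $\mathbb EX^2\le2S$. Let $\bar X$ be $X$ clipped to $[-H,H]$. Since $|X-\bar X|\le X^2/(4H)$,

$$
P_\omega(G\ge p(\omega)-\delta)=\frac12+\frac{\mathbb E\bar X}{2H}\ge\frac12+\frac{\delta}{4H}=\frac12+\frac{\delta^2}{4S}.
$$

The other inequality in (2) is symmetric. ∎

### B.2 Lower Bound for Shifting

**Proposition B.1.** *In the shifting family, suppose $\sigma_-=1$ and $R\ge\Lambda^{-2}$. Every $(\varepsilon,\gamma)$-accurate statistic for $\max(a,b)$ has $\varepsilon\ge cE(1,R,\Lambda)$.*

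*Proof.* The normalized input is 1-Lipschitz in $\omega$ and affine in $a$. So Lemma A.1(i) applies with Euclidean distances between scenes, and Lemma A.1(ii) applies in the variable $a$.

By restricting the scenes, we may assume $R\le\lambda$. Set

$$n=\frac{\Lambda}{\log(e\lambda/R)},\qquad r=\frac R{n\log n}.$$

Then $\max\{\lambda R,\ \Lambda/(3\log\Lambda)\}\le n\le\Lambda$, and $r\ge E(1,R,\Lambda)$.

Accuracy is preserved when $\varepsilon$ increases. It therefore suffices to refute accuracy when

$$w:=500\varepsilon=\delta r,$$

for a small absolute constant $\delta\le\frac1{10}$. We take $\gamma$ so small that $R/w\le e^n$. No constant below depends on $\delta$. Define

$$I_t=[t-w,t+w],\qquad\mu(t)=P_{(t,t)}(G\in I_t).$$

Lemma A.2(i) gives $\mu(t)\ge2\gamma$.

**Step 1: Choosing the crossing.** Let $\mu_0=\sup_{|t|\le R/8}\mu(t)$ and $V(a)=P_{(a,-R)}(G>0)-\frac12$. The target at $(a,-R)$ is $a$.

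For $|a|\le R/8$, the interval $J$ of Lemma A.2(ii) is covered by at most $R/w$ intervals $I_t$ with $|t|\le R/8$. Any two scenes are within distance $3R$, so Lemma A.1(i) gives

$$|V(a)|\le(R/w)\,\mu_0e^{12\lambda R}\le\mu_0e^{13n}.$$

By Lemma A.1(ii), $|V|\le\mu_0e^{Cn}$ on $[-R,R]$.

For $R/8<|t|\le3R/4$, take $a=t+2w\operatorname{sgn}t$. Lemma A.2(iii) gives $P_{(a,-R)}(G\in I_t)\le|V(a)|$. Moving to the scene $(t,t)$ by Lemma A.1(i), we obtain

$$\mu(t)\le\mu_0e^{C_1n}\qquad(|t|\le3R/4).$$

Put $\kappa=8(C_1+1)n/R$, so that $\kappa\ge8\lambda$. Choose $t_0\in[-3R/4,3R/4]$ at which $\mu(t)e^{-\kappa|t|}$ is at least half its supremum over that interval. The supremum is at least $\mu_0e^{-\kappa R/8}$. For $|t|>R/4$ the function is at most $e^{-n}\mu_0e^{-\kappa R/8}$. Hence $|t_0|\le R/4$.

Write $m=\mu(t_0)$, and translate scenes and outputs so that $t_0=0$. Then $\mu(t)\le2me^{\kappa|t|}$ for $|t|\le R/2$. By Lemma A.1(i), for such $t$ and all $\omega\in[-R/2,R/2]^2$,

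$$
P_\omega(G\in I_t)\le2m\exp\big(\kappa|t|+\kappa\|\omega-(t,t)\|\big). \tag{3}
$$

For small $\gamma$ we also have $\kappa w\le\frac1{100}$.

**Step 2: Accuracy forces a sharp bend.** By (3), $P_{(0,0)}(G\in[-3w,-w])\le3m$. The interval $(-3w,-w)$ contains 250 disjoint closed intervals of length $2\varepsilon$. So some $\tau\in(-3w,-w)$ satisfies

$$P_{(0,0)}(|G-\tau|\le\varepsilon)\le3m/250.$$

Define

$$U(s)=P_{(\tau+s,\tau)}(G>\tau)-\tfrac12.$$

The target at this scene is $\tau+\max(s,0)$. The scenes with $s\in\{0,\pm5w\}$ lie within $9w$ of the origin, so the factor in Lemma A.1(i) is at most 2.

Lemma A.2(ii) now gives $|U(0)|,|U(-5w)|\le6m/250$. At $s=5w$, the event $\{G\in I_0\}$ has probability at least $m/3$, since otherwise $m=\mu(0)\le2m/3$. As $I_0\subset(\tau,\tau+5w-\varepsilon)$, Lemma A.2(iii) gives $U(5w)\ge m/3$. Therefore $U(5w)-2U(0)+U(-5w)\ge m/4$, and

$$
\max_{|s|\le5w}|U''(s)|\ge\frac m{100w^2}. \tag{4}
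$$

**Step 3: Analyticity limits the bend.** Let $|s|\le R/4$. The interval $J$ for $U(s)$ is covered by at most $2+|s|/w$ intervals $I_t$ with $\tau\le t\le\tau+\max(s,0)$. Each such $t$ satisfies $|t|\le3w+|s|$ and $\|(\tau+s,\tau)-(t,t)\|\le|s|$. By Lemma A.2(ii) and (3),

$$
|U(s)|\le3m(2+|s|/w)\,e^{2\kappa|s|}. \tag{5}
$$

In particular $|U|\le me^{Cn}$ on $[-R/4,R/4]$. Lemma A.1(ii) extends this bound, with a larger $C$, to the disc $|z|\le R/4$.

On the upper half of that disc, consider the holomorphic function

$$W(z)=\frac{w\,U(z)}{9m\,(z+iw)}.$$

On the diameter, (5) gives $\log|W(s)|\le2\kappa|s|$. On the arc, $\log|W|\le Cn$. Thus $\log|W(z)|\le C_2n|z|/R$ on the whole boundary.

For $z=s+iy$ with $y>0$, let

$$
\Psi(z)=\operatorname{Re}\left[-iz\log\frac{eR}{-4iz}\right]=y\log\frac{eR}{4|z|}+|s|\arctan\frac{|s|}y.
$$

This function is harmonic and extends continuously to the closed half-disc. On the diameter it equals $\pi|s|/2$. On the arc it equals $|z|(\cos\beta+\beta\sin\beta)$, where $\beta=\arctan(|s|/y)\in[0,\pi/2]$. So $\Psi\ge|z|$ on the boundary, and the maximum principle gives

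$$\log|W|\le C_2(n/R)\,\Psi.$$

For $|z|\le r$ we have $\Psi(z)\le r(\log(R/r)+2)\le CR/n$, so $|W|\le C$ there. Since $U(\bar z)=\overline{U(z)}$, it follows that $|U|\le Cmr/w$ on the full disc $|z|\le r$. As $5w\le r/2$, Cauchy's estimate yields

$$\max_{|s|\le5w}|U''(s)|\le\frac{Cm}{wr}.$$

Together with (4), this gives $\delta=w/r\ge1/(100C)$, which is false for a small enough absolute $\delta$. ∎

### B.3 Matching Construction for Shifting

**Lemma B.2.** *For large $k$ there is a real polynomial $q_k$ such that*

$$
|q_k(v)-e^{-|v|}|\le\frac{3e^{|v|}}{\log k}\quad(v\in\mathbb R),\qquad|q_k(z)|\le2^{k+1}e^{|z|}\quad(z\in\mathbb C).
$$

*Proof.* The map $\psi(\zeta)=\frac2\pi\log\frac{1+\zeta}{1-\zeta}$ sends the unit disc onto the strip $|\operatorname{Im}t|<1$. Its inverse is $\tanh(\pi t/4)$. Expand

$$e^{iz\psi(\zeta)}=\sum_{j\ge0}A_j(z)\zeta^j.$$

Each $A_j$ is a polynomial, because $\psi(0)=0$. Cauchy's estimate on the unit disc gives $|A_j(v)|\le e^{|v|}$ for real $v$. On $|\zeta|=\frac12$ we have $|\psi|<1$, so $|A_j(z)|\le2^je^{|z|}$ for complex $z$.

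With $B=(\log k)/\pi$, define

$$
q_k(z)=\int_{-B}^B\sum_{j=0}^kA_j(z)\tanh^j(\pi t/4)\,\frac{dt}{\pi(1+t^2)}.
$$

The odd terms integrate to zero, and $A_j$ has real coefficients for even $j$. So $q_k$ is real, and the complex bound follows by summing.

For the real bound, compare with $e^{-|v|}=\int_{\mathbb R} e^{ivt}\frac{dt}{\pi(1+t^2)}$. The range $|t|>B$ contributes at most $2/\log k$. For $|t|\le B$ we have $|\tanh(\pi t/4)|\le1-k^{-1/2}$, so the terms with $j>k$ contribute at most $\sqrt k\,e^{-\sqrt k}e^{|v|}$. ∎

**Proposition B.3.** *Let $Y\sim\mathcal N(\omega,I_2)$ with $\omega=(a,b)\in[-R,R]^2$ and $R\ge\Lambda^{-2}$. Some randomized function of $Y$ is $(CE(1,R,\Lambda),\gamma)$-accurate for $\max(a,b)$.*

*Proof.* **Step 1: Relative approximation.** Define the entire function

$$T(z_1,z_2)=e^{z_1}+e^{z_2}-e^{(z_1+z_2)/2}\,q_k\big((z_1-z_2)/2\big).$$

For real arguments, Lemma B.2 gives

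$$|T(v)-e^{\max(v_1,v_2)}|\le\frac3{\log k}\,e^{\max(v_1,v_2)}.$$

On $\|z\|_\infty\le2k$ we have $|T|\le2^{k+2}e^{4k}$. Its homogeneous Taylor term of degree $j$ therefore satisfies

$$|T_j(z)|\le2^{k+2}e^{4k}\big(\|z\|_\infty/(2k)\big)^j.$$

Let $p(z)=\sum_{j<12k}T_j(kz/R)$. On $[-R,R]^2$ the omitted terms sum to at most $2^{3-11k}e^{4k}\le e^{-2k}$. Moreover,

$$|p(z)|\le2^{k+3}e^{4k}(1+\|z\|_\infty/R)^{12k}\qquad(z\in\mathbb C^2).$$

**Step 2: The detector.** The $L^{24k}$ norm of $\|Z+iZ'\|_\infty$ is at most $C\sqrt k$. Hence Lemma 3.1 applies with $\delta=e^{-2k}$ and $S=\exp(Ck\log(e+\sqrt k/R))$. Let $G$ be the resulting statistic.

Since $e^{k\theta/R}\ge e^{-k}$, both numbers $p(\omega)\pm\delta$ lie between $(1-4/\log k)e^{k\theta/R}$ and $(1+4/\log k)e^{k\theta/R}$. By monotonicity, $\frac Rk\log\max\{G,e^{-2k}\}$ is accurate for $\theta$ with parameters

$$
\left(\frac{CR}{k\log k},\ \exp\big(-Ck\log(e+\sqrt k/R)\big)\right). \tag{6}
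$$

If $R\le\lambda$, take $k=\lfloor c\Lambda/\log(e\lambda/R)\rfloor$ with $c$ small. Then $\log(e+\sqrt k/R)\le2\log(e\lambda/R)$, so the second parameter in (6) is at least $\gamma$. Also $\log k\ge\frac12\log\Lambda$, so the first is at most $CE(1,R,\Lambda)$.

**Step 3: Large ranges.** Suppose $R>\lambda$. Draw an independent standard Gaussian $Z''$. The variables $Y^\pm=Y\pm Z''$ are independent with law $\mathcal N(\omega,2I_2)$. The event $\|Y^+-\omega\|_\infty\le3\lambda$ fails with probability at most $2e^{-9\Lambda/4}\le\gamma$. We analyze the following rule conditionally on a value of $Y^+$ in this event.

- If $|Y_1^+-Y_2^+|>6\lambda$, then $Y^+$ identifies the larger coordinate of $\omega$. Output that coordinate of $Y^-$.
- Otherwise put $t=Y_1^+$, so that $\omega-(t,t)\in[-9\lambda,9\lambda]^2$. Apply (6), with range $9\lambda$ and $k=\lfloor c\Lambda\rfloor$, to $(Y^--(t,t))/\sqrt2$. Multiply the result by $\sqrt2$ and add $t$.

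Both outputs are conditionally $(C/(\lambda\log\Lambda),2\gamma)$-accurate. Finally, $(1-\gamma)(\frac12+2\gamma)\ge\frac12+\gamma$, and $E(1,R,\Lambda)=1/(\lambda\log\Lambda)$. ∎

### B.4 Proof of Theorem 3.3: From Coordinates to IoU

We have $E(\sigma,R,\Lambda)=\sigma E(1,R/\sigma,\Lambda)$. Also, $E$ changes by a bounded factor when its third argument does. Take $\gamma=\Phi(\eta)-\frac12$, which lies in $[\eta/3,\eta/2]$ for small $\eta$.

(a) We first show that a box $B$ with $\operatorname{IoU}(B,B_{gt})\ge1-\delta>\frac12$ has center depth within $\delta l$ of the truth. Let $t$ be its absolute depth error, and let $B'$ be the reflection of $B_{gt}$ through the center of $B$. By central symmetry, $\operatorname{IoU}(B,B')=\operatorname{IoU}(B,B_{gt})$. The triangle inequality for the Jaccard distance gives $1-\operatorname{IoU}(B_{gt},B')\le2\delta<1$. The box $B'$ is a translate of $B_{gt}$ with depth offset $2t$. Hence $2t<l$ and

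$$2\delta\ge1-\frac{l-2t}{l+2t}\ge\frac{2t}l.$$

Now suppose a detector has loss at most $\delta<\frac12$. Its depth interval is then within $\delta l$ of the true center at every scene. After a reflection and a translation, its depth output is $(\delta l,\gamma)$-accurate for $\theta$. Proposition B.1, in units of $\sigma_-$, gives the claim. If $\delta\ge\frac12$, the claim follows from $E\le R\le l/2$.

(b) The linear read-outs of $a$ and $b$ are independent unbiased Gaussians. Add noise so that both have standard deviation $\sigma_+$, and apply Proposition B.3 with $2\gamma$ in place of $\gamma$. Use the result to place the near face, and output the known values of the other six box coordinates.

Throughout each cell, the depth interval is within $t=CE+\Delta$ of the truth, where $E=E(\sigma_+,R,\Lambda)$ and $\Delta\le\sigma_+\eta\le E$. The convex hull in [1, Theorem 3.6] is a rectangle that extends beyond the true footprint by at most $t$ at each end. That theorem therefore certifies IoU at least $(l-2t)/(l+2t)\ge1-4t/l$. ∎

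### B.5 Proof of Theorem 3.5: Rotation

Let $\Omega\subset\mathbb C$ be the annular sector of scenes, and put $n=\Lambda/\log\Lambda$. Constants may now depend on $\Omega$. The normalized input is an affine isometry of $\omega$. So $P_\omega$ is defined on the whole plane, and Lemma A.1 applies along every line. By Section 3.2, it suffices to study $(\varepsilon,\gamma)$-accuracy.

**Lower bound.** We show that accuracy with $\gamma\le\varepsilon\le\pi/50$ implies $\varepsilon\ge e^{-Cn}$. This also excludes $\varepsilon<\gamma$, since $\gamma<e^{-Cn}$ for small $\gamma$.

Put $\tau=\pi/12$, and define

$$u_\pm(\omega)=P_\omega(G>\pm\tau)-\tfrac12,\qquad m=\max_{\omega\in\Omega}P_\omega(-\tau<G\le\tau)\ge2\gamma.$$

Fix a disc in $\Omega$ on which $|\phi|\le\pi/24$. There, Lemma A.2(iii) gives $u_+\le0\le u_-$. Since $u_--u_+\le m$, we have $|u_\pm|\le m$ on this disc.

Apply Lemma A.1(ii) along the diameters of the disc. This gives $|u_\pm|\le me^{Cn}$ within distance 1 of $\Omega$. Apply it again on segments of half-length 1 centered in $\Omega$. Cauchy's estimate then gives

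$$\|\nabla u_\pm\|\le me^{Cn}\quad\text{on }\Omega.$$

By Lemma A.2(iii) and continuity, $u_\pm$ has a zero on each arc of $\Omega$ of the form $\{|\omega|=\text{const},\ |\phi\mp\tau|\le2\varepsilon\}$. Consequently,

$$|u_\pm|\le\varepsilon me^{Cn}\quad\text{on the segment }\Omega\cap\{\phi=\pm\tau\}.$$

These two segments have positive length because $\rho_1<\rho_2$, and both of their lines pass through the origin. Since $\varepsilon m\ge e^{-2\Lambda}$, Lemma A.1(ii) gives $|u_\pm(0)|\le\varepsilon me^{Cn}$. Thus

$$P_0(-\tau<G\le\tau)=u_-(0)-u_+(0)\le\varepsilon me^{Cn}.$$

Moving back to $\Omega$ by Lemma A.1(i) gives $m\le\varepsilon me^{Cn+C\lambda}$. As $\lambda\le n$, we conclude that $\varepsilon\ge e^{-Cn}$.

**Upper bound.** The set $\Omega$ is compact and lies in the open right half-plane. For a large real $\beta$, we therefore have $\varrho:=\max_\Omega|1-\omega/\beta|<1$. The series for the logarithm shows that

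$$p(\omega)=-\operatorname{Im}\sum_{j=1}^k\frac{(1-\omega/\beta)^j}j$$

is within $C\varrho^k$ of $\phi$ on $\Omega$. This is a real polynomial of degree at most $k$ in $(\operatorname{Re}\omega,\operatorname{Im}\omega)$, and the absolute values of its coefficients sum to at most $C^k$.

Project the noisy cloud onto $\mathbb C\mathbf c$ to obtain $Y\sim\mathcal N(\omega,I_2)$. Lemma 3.1 applies with $S=e^{Ck\log k}$ and $\delta=\varrho^k$. It gives a statistic that is $(C\varrho^k,e^{-Ck\log k})$-accurate for $\phi$. Take $k=\lfloor cn\rfloor$ with $c$ small. ∎

### B.6 Proof of Corollary 3.6: The Deployed Median

Write $N=2j+1$. Let $Q(p)$ be the probability that a majority of $N$ independent trials succeed, when each succeeds with probability $p$. Then $Q(\frac12)=\frac12$, and

$$0\le Q'(p)=N\binom{2j}j\big(p(1-p)\big)^j\le\sqrt N.$$

Suppose the sample median is within $\varepsilon$ of $\theta$ with probability at least $\frac34$. Each of the two events in (2) then has a probability $p$ with $Q(p)\ge\frac34$. So the base statistic is $(\varepsilon,1/(4\sqrt N))$-accurate.

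Conversely, suppose the base statistic is $(\varepsilon,2/\sqrt N)$-accurate. By Hoeffding's inequality, the sample median is within $\varepsilon$ of $\theta$ with probability at least $1-2e^{-8}$.

In both directions $\log(1/\gamma)=\Theta(\log N)$. Propositions B.1 and B.3, the conversion between depth error and IoU in Appendix B.4, and the two bounds of Appendix B.5 now give the corollary. ∎
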